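# Local Agreements for Global Connectivity: An Exponential Law for Robots That Can Halt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a robot in a connected team may drop a link can depend on peers arbitrarily far away. This paper determines how far information must travel for such a team to plan near-optimally. We consider robots of unit speed and link range that can halt at once, such as single integrators and kinematic unicycles, among static obstacles. They minimize a sum of private costs in $[0,1]$ over a horizon $T$, and are compared with the best centralized plan of margin $\rho$. We first show that a deterministic protocol of radius $e^{O(T/\rho)}/\varepsilon$ keeps a team of any size connected and loses at most $\varepsilon$ per robot. The same holds for generic rigidity. We then show that, for connectivity and small $\rho$ and $\varepsilon$, radius $e^{\Omega(T/\rho)}/\varepsilon$ is necessary in the worst case, among obstacles that block motion but not links. The exponential comes from successive changes of the spanning tree: against plans with a bounded number of changes, a polynomial radius suffices. For single integrators with Lipschitz costs, the work per robot is independent of the team size and doubly exponential in $T/\rho$. In three dimensions, no planner that is polynomial in the team size avoids the double exponential, unless NP has subexponential algorithms.

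## I. Introduction

This paper studies a team of robots that pursue private objectives while keeping their communication graph connected, with no particular link prescribed. We seek a plan whose cost is close to the joint optimum, and in which each robot chooses its motion from the data of nearby peers alone.

Existing methods fall into two families. Local methods preserve links that are already present [2], [3]. They scale to any team, but restrict its motion. Global methods let links break, and protect connectivity through team-wide estimates or auctions [4], [5]. Recently, Deshpande, Edwards, and How [1] placed connectivity maintenance within joint optimal control, and measured a decentralized planner against all solutions that are robust by a given margin. They show that suitable constraints on single robots can replace the coupling, but these constraints depend on the unknown solution. Their protocol has every robot broadcast to every other, and its certificate contains a gap that is computed online and has no a priori bound.

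Their benchmark makes it possible to ask a quantitative question. *How far must a negotiation reach for a connected team to agree on a near-optimal plan?*

There is reason to expect that it must reach the whole team. A link may be dropped only if it lies on a cycle, and a long cycle cannot be seen locally. Moreover, a robot that keeps a link out of caution may fail to form another, and so restrain a robot at the far end of the network.

We show that this effect travels over unbounded distances but involves few robots. Each halted robot withholds a bounded number of links, and each withheld link can be replaced by keeping one old link. The number of affected robots therefore grows by at most a constant factor in the time it takes to use up the margin. We also construct teams in which it does grow exponentially. Our results are the following.

- **Global connectivity from local constraints.** For robots that can halt among static obstacles, the team-wide predicate can be replaced by constraints on blocks of bounded diameter, determined by the initial configuration (Propositions 1 and 2). This gives loss $\varepsilon$ per robot at a radius independent of the team size, with no gap term (Theorem 1).
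- **The exponential law.** On a class of planar single-integrator instances, every safe protocol, randomized or not, needs an exponential radius (Theorem 2). For small $\rho$ and $\varepsilon$, the optimal worst-case radius is thus $e^{\Theta(T/\rho)}/\varepsilon$ (Corollary 1).
- **The cost of computation.** For single integrators with Lipschitz costs, the protocol is an approximation scheme with total work linear in the team size $N$. In three dimensions, a small constant loss per robot is NP-hard to attain already at margin $\Theta(1/\log N)$ (Theorem 3).

Section II discusses earlier work, and Section III states the problem. Section IV develops the protocol, Section V establishes its limits, and Section VI concludes. The proofs are collected in the Appendix.

## II. Related Work

### A. Local and Global Connectivity Maintenance

The two families are compared in [6]. Cornejo [7] develops local algorithms for preserving connectivity, and Simonetto et al. [8] adapt the size of a neighborhood to a local measure of suboptimality. Closest to our question, Khateri et al. [9] prove that two-hop operations can transform any spanning tree into any other. Theirs is a reachability result, with no comparison of costs over a horizon. Rigidity has likewise been maintained by global estimation [10] and through subframeworks [11]. We know of no earlier bound, upper or lower, on the radius needed to compete with a centralized connected plan.

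### B. Near-Optimality and Hardness in Multi-Robot Planning

Tensor roadmaps [12] and geometric approximation schemes [13] are near-optimal relative to robust plans, at a cost exponential in the number of robots. DeWeese, Li, and Qu [14] prove near-optimality for planners that treat the components of a visibility graph separately. A team that is connected at the visibility range forms a single such component.

On graphs, connected path planning is PSPACE-complete [15], and deciding whether makespan two is attainable is NP-hard [16], [17]. As in [17], our reduction represents a clause by robots that are cut off unless one of its literals holds. These earlier results require every robot to reach its goal. Ours holds when a constant loss per robot is allowed.

### C. Decomposition and Layout Techniques

Our partition uses the shifting idea of Hochbaum and Maass [18] and Baker [19]. Connecting each part of a partition internally, and keeping the few edges between parts, is the basis of local algorithms for sparse spanning subgraphs of static graphs [20]. The new difficulty here is that keeping an edge stops robots, and so changes which edges will exist later. Our lower bounds use gadgets in the spirit of constraint logic [21], arranged in the linear-area drawing of a complete binary tree from [22].

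## III. Problem Formulation

Consider $N$ robots with ball-shaped bodies of radius $r$ in $\mathbb R^d$, $d\in\{2,3\}$, over a horizon $T\ge1$. Units are chosen so that the link range and the speed limit equal one. Robot $i$ has a set of admissible trajectories $x^i$ from its initial state, with positions $p^i(t)$. A *plan* $x$ assigns an admissible trajectory to each robot. We assume the following.

(i) **Cost function:** The joint cost is $\Phi(x)=\sum_iJ_i(x^i)$, where $J_i$ takes values in $[0,1]$.

(ii) **Halting:** Each $p^i$ is $1$-Lipschitz. If $x^i$ is admissible and $s\in[0,T]$, then $t\mapsto x^i(\min\{t,s\})$ is admissible.

(iii) **Static scene:** The closed free space $\mathcal F\subseteq\mathbb R^d$ of the positions and the set $O$ that blocks links do not depend on time.

As in [1, Example 2], the *link margin* of two positions is
$$\ell(p,p')=\min\{\,1-|p-p'|,\ \operatorname{dist}([p,p'],O)-\delta_c\,\}$$
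for a given $\delta_c\ge 0$. It is $1$-Lipschitz in each argument. Let $G_\eta(t)$ be the set of pairs whose link margin at time $t$ is at least $\eta$. The links in $G_0(t)$ are *live*.

To treat several team predicates at once, fix a matroid $\mathcal M$ on the pairs of robots whose rank is additive over edge sets that share no robot. An edge set *spans* another if its closure contains the other. For connectivity, the bases are the spanning trees, and a set spans an edge when it contains a path between the endpoints of that edge.

**Definition 1 (Margins and handovers).** A plan has *margin* $\eta$ if, at every time $t$,

1. the closed ball of radius $\eta$ around each $p^i(t)$ lies in $\mathcal F$;
2. $|p^i(t)-p^j(t)|\ge2r+\eta$ for all $i\ne j$;
3. $G_\eta(t)$ contains a basis of $\mathcal M$.

A plan of margin $0$ is *feasible*. A plan of margin $\rho$ has *at most $m$ handovers* if $[0,T]$ splits into $m+1$ intervals, on each of which one fixed basis lies in $G_\rho(t)$. The value $m=\infty$ imposes no restriction. We write $\mathrm{OPT}_{\rho,m}$ for the infimum of $\Phi$ over these plans.

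One handover may exchange any number of links across the team. We fix $\rho>0$ with $2r+2\rho\le1$, and consider the instances that admit a plan of margin $\rho$. By (ii) and (iii), these are the instances in which standing still has margin $\rho$. Constants in asymptotic notation depend only on $d$ and $r$.

**Definition 2 (Radius and loss).** A protocol has *radius* $R$ if the trajectory of each robot is a function of

- the identities, initial states, dynamics, and costs of the robots that start within distance $R$ of it, and
- common data, namely the parameters, $N$, $\mathcal M$, $\mathcal F$, $O$, and shared random bits.

It has *loss $\varepsilon$ against $m$ handovers* if, on every instance, its plan is almost surely feasible and
$$\mathbb E\,\Phi\le\mathrm{OPT}_{\rho,m}+\varepsilon N.$$
When $m$ is not mentioned, $m=\infty$.

The radius thus bounds the total reach of information over the horizon, including messages that are forwarded.

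### A. Examples

**Example 1 (Connectivity maintenance).** Let $\mathcal M$ be the graphic matroid, and let the robots be single integrators, $\dot p=u$ with $|u|\le1$, or kinematic unicycles. Both satisfy (ii) from every state, and hence at every replanning step. The terminal distance to a goal satisfies (i) after subtracting a constant and dividing by $2T$.

**Example 2 (Redundancy and rigidity).** For $N\ge2k$, the union of $k$ graphic matroids requires $k$ edge-disjoint spanning trees of live links. The generic rigidity matroid requires a generically rigid graph of live links. Both have the additivity property.

## IV. Local Agreements for Near-Optimal Connectivity Maintenance

### A. Overview

We divide the team into blocks and let the robots near the block boundaries stand still. Each block then preserves the connections that it provided at the start, by any links it likes. We first show that this is safe. We then show that it costs little, although the reference plan may route its connections through the whole team. A locally computed partition with few boundary robots completes the protocol.

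### B. Existence of Near-Optimal Block Plans

Fix a partition of the robots into *blocks*, and let $b=1+2T$. The *seam* $Z$ consists of the robots that start within distance $b$ of a robot of another block. For a block $B$, let $E_B$ be the set of edges of $G_\rho(0)$ with both endpoints in $B$.

**Definition 3 (Block plans).** A *block plan of margin $\eta$* assigns admissible trajectories to the robots of $B$ such that

1. the robots of $B\cap Z$ stand still;
2. conditions 1 and 2 of Definition 1 hold within $B$;
3. at every time $t$, the edges of $G_\eta(t)$ inside $B$ span $E_B$.

**Proposition 1.** *Block plans of margin $0$, one for each block, together form a feasible plan.*

To state the cost of this restriction, let
$$K=\lceil4T/\rho\rceil,\qquad \Delta=(1+1/r)^d,\qquad n=\min\{m+1,K\},$$
and define the *amplification factor*
$$A_m=\bigl(3\Delta^2(K/n)^d\bigr)^{n}.\tag{1}$$
Thus $A_\infty=e^{O(T/\rho)}$, while $A_m$ is polynomial in $T/\rho$ for fixed $m$.

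**Proposition 2.** *Let $x$ be a plan of margin $\rho$ with at most $m$ handovers. There is a plan $y$, obtained from $x$ by halting at most $A_m|Z|$ robots, whose restriction to every block is a block plan of margin $\rho/2$. In particular, $\Phi(y)\le\Phi(x)+A_m|Z|$.*

The halted robots need not be near the seam, and choosing them uses the whole of $x$. The protocol never makes this choice. Unlike the corridors of [1, Proposition 1], the constraints of Definition 3 do not involve $x$, so each block can optimize over them directly.

### C. Protocol

**Proposition 3.** *For every integer $q\ge1$, there is a deterministic partition with $|Z|\le4^dN/q$ in which each robot can determine its block $B$ and the set $B\cap Z$ from the robots that start within distance $24qb$ of it. These include all of $B$.*

**Algorithm 1** (at robot $i$).

1. Compute the block $B$ of $i$ in the partition of Proposition 3, with $q=\lceil2\cdot4^dA_m/\varepsilon\rceil$.
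2. By a rule common to all robots, select a block plan of margin $0$ for $B$ whose cost exceeds that of no block plan of margin $\rho/2$ by more than $\varepsilon|B|/2$.
3. Execute the trajectory that this plan assigns to $i$.

**Theorem 1.** *Assume (i) to (iii), and let $0<\varepsilon\le1$ and $0\le m\le\infty$. Algorithm 1 is deterministic, has loss $\varepsilon$ against $m$ handovers, and has radius at most*
$$5000\,(1+2T)\,A_m/\varepsilon .$$

## V. Limits on Communication and Computation

### A. The Necessary Radius

The factor (1) describes a real cascade. Consider a group of robots that hangs on the network by a single link. The robot that holds this link cannot advance until the group is attached elsewhere. Suppose that, by advancing a distance of order $\rho$, this robot would attach two further groups of the same kind. One decision then releases a binary tree of motions, at one level per time of order $\rho$. We let the decision at the root depend on a distant robot.

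**Theorem 2.** *Consider connectivity maintenance for single integrators with $r=1/10$, $T\ge1$, and $\rho\le10^{-3}$. Every protocol with loss $\varepsilon\le1/5000$ against $m$ handovers has radius*
$$R\ \ge\ \frac{4^k}{128\,\varepsilon},\qquad k=\Bigl\lfloor\min\Bigl\{\frac{T}{27\rho},\frac m2\Bigr\}\Bigr\rfloor .$$
*This holds for $d=2$ and $d=3$, on instances with $O=\emptyset$ in which each cost is zero or a terminal distance capped at one.*

For $m=\infty$ and $T/\rho\ge1000$, we have $4^k/128\ge2^{T/(16\rho)}$. Theorems 1 and 2 therefore answer our question.

**Corollary 1.** *For the robots and parameters of Theorem 2, the infimum $R^*$ of the radii at which loss $\varepsilon$ is attainable satisfies*
$$\frac{2^{T/(16\rho)}}{\varepsilon}\ \le\ R^*\ \le\ \frac{2^{CT/\rho}}{\varepsilon}$$
*for an absolute constant $C$.*

### B. The Cost of Computing an Agreement

A protocol with all-to-all broadcasts escapes Theorem 2. The cascade then reappears in its running time. In part (i) below, an operation is an arithmetic step, a rank evaluation, a test of a margin at given positions, or an evaluation of a cost on a polygonal path.

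**Theorem 3.** *Consider single integrators under (i) to (iii), with costs that are $1$-Lipschitz in the supremum distance.*

*(i) For $m=\infty$, Algorithm 1 can be executed with $\exp\bigl(e^{O(T/\rho)}\varepsilon^{-d-2}\bigr)$ operations per robot.*

*(ii) For connectivity maintenance with $d=3$, $r=1/10$, $T=1$, and $\rho=\Theta(1/\log N)$, it is NP-hard to compute a feasible plan of cost at most $\mathrm{OPT}_{\rho,\infty}+N/5000$. An algorithm that does so in time $2^{2^{o(1/\rho)}}N^{O(1)}$ would decide every problem in NP, on inputs of length $s$, in time $2^{s^{o(1)}}$.*

**Remark 1.** Part (ii) applies to centralized and negotiating planners alike. Unless P = NP, a planner with polynomial total work cannot guarantee that its loss per robot vanishes with the margin. For such planners, an additional term like the online gap of [1, Proposition 5] is unavoidable.

## VI. Conclusion

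We determined how far information must reach for near-optimal connectivity maintenance by robots that can halt. Although the predicate couples the whole team, the radius does not depend on the size of the team. In the worst case it is inversely proportional to the loss and exponential in $T/\rho$, and the exponential is caused by successive handovers.

The constants in our bounds are large, and Algorithm 1 is not proposed as a real-time planner. The analysis does not cover robots that need a braking distance, or objectives that take a maximum over the robots. The lower bounds confine the robots by obstacles that do not block links. We leave open whether the exponential persists in a workspace without obstacles.

## Appendix: Proofs

We use one packing bound throughout. By comparing volumes, a ball of radius $g\ge1$ contains at most
$$(1+g/r)^d\le g^d\Delta\tag{2}$$
points whose pairwise distances are at least $2r$.

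### A. Proof of Proposition 1

Consider two robots of different blocks. If they start within distance $b$, both lie in $Z$ and stand still. Otherwise they stay more than $b-2T=1\ge2r$ apart. Separation thus holds across blocks, and every edge of $G_\rho(0)$ between blocks stays live.

Every other edge of $G_\rho(0)$ lies in some $E_B$ and is spanned by $G_0(t)$. Hence $G_0(t)$ spans $G_\rho(0)$, which has full rank. So $G_0(t)$ contains a basis. ∎

### B. Proof of Proposition 2

Let $\tau=T/K\le\rho/4$ and $t_k=k\tau$, and call $[t_k,t_{k+1}]$ *step $k$*. For $0\le k<K$, choose a basis $Y_k$ whose links have margin at least $\rho$ in $x(t_k)$. By Definition 1, we can do so in such a way that the steps split into exactly $n$ runs of consecutive steps, with $Y_k$ constant on each run.

**Step one: construction.** We define increasing sets $F_k$ of robots and sets $W_k$ of edges, starting from
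$$F_{-1}=Z,\qquad W_{-1}=\textstyle\bigcup_BE_B .$$
During step $k$ of the plan $y$, the robots of $F_k$ stand still and all others follow $x$. These trajectories are admissible by (ii). At time $t_k$, every robot outside $F_{k-1}$ is at its position in $x(t_k)$.

Given $F_{k-1}$ and $W_{k-1}$, we proceed as follows.

- Let $S_k$ consist of the edges of $Y_k$ with no endpoint in $F_{k-1}$.
- Extend the independent set $S_k$ to a maximal independent subset $W_k$ of $S_k\cup W_{k-1}$, and let $X_k=W_k\setminus S_k$.
- Let $F_k$ consist of the endpoints of the edges of $X_k$, together with all robots within distance $1$ of a robot of $F_{k-1}$ in $y(t_k)$.

**Step two: margins.** The seam stands still. Every robot keeps its clearance, since it visits only positions that it visits in $x$.

We show by induction that the edges of $W_k$ have link margin at least $\rho/2$ throughout step $k$. An edge of $S_k$ has margin at least $\rho$ at time $t_k$, and loses at most $2\tau\le\rho/2$ during the step. An edge of $X_k$ belongs to $W_{k-1}$, so it has margin at least $\rho/2$ at time $t_k$, and both its endpoints stand still.

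The endpoints of an edge of $S_k$ start within distance $b$ of each other and lie outside $Z$, so they share a block. By induction, every edge of $W_k$ lies inside a block. By maximality, $W_k$ spans $W_{k-1}$, and hence $W_{-1}$. As the rank is additive over the blocks, the edges of $W_k$ inside $B$ span $E_B$. This proves condition 3 of Definition 3.

For separation during step $k$, we again use induction. Every pair of robots falls into one of three cases.

- Both lie in $F_k$. Their distance is then constant during the step.
- Neither lies in $F_{k-1}$. Their distance is at least $2r+\rho$ at time $t_k$, and decreases by at most $\rho/2$.
- One lies in $F_{k-1}$ and the other outside $F_k$. Their distance exceeds $1$ at time $t_k$, and stays above $1-\tau\ge2r+\rho$.

All distances thus remain at least $2r+\rho/2$.

**Step three: counting.** Since $W_k$ is independent and $Y_k$ is a basis,
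$$|X_k|\le|Y_k|-|S_k|\le\Delta|F_{k-1}| .$$
The last inequality holds because the degrees in $Y_k$ are at most $\Delta$, by (2) applied to $x(t_k)$. Applying (2) also to $y(t_k)$ gives
$$|F_k|\le2|X_k|+\Delta|F_{k-1}|\le3\Delta|F_{k-1}| .\tag{3}$$

Suppose now that $Y_k=Y_{k-1}$. Each edge of $X_k$ lies in $X_{k-1}$ or in $S_{k-1}\setminus S_k$. In both cases it has an endpoint in $F_{k-1}$, and it is live at time $t_k$. Every robot of $F_k$ is therefore within distance $1$ of a robot of $F_{k-1}$ at that time.

Consider a run of $g$ steps that begins with step $k$. Halted robots never move again. In $y(T)$, every robot of $F_{k+g-1}$ is thus within distance $g$ of a robot of $F_k$. By (2) and (3),
$$|F_{k+g-1}|\le g^d\Delta|F_k|\le3\Delta^2g^d|F_{k-1}| .$$
The $n$ run lengths sum to $K$, so their product is at most $(K/n)^n$. Hence $|F_{K-1}|\le A_m|Z|$. The plans $x$ and $y$ agree outside $F_{K-1}$, and the bound on the cost follows from (i). ∎

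### C. Proof of Proposition 3

All distances in this proof are in the maximum norm, between initial positions. Let $w=2qb$, and let $Q_a=w(a+[0,1]^d)$ for $a\in\mathbb Z^d$. For $s\in\{b,3b,\dots,(2q-1)b\}$, the $q$ shells
$$\{p:\ s-b<\operatorname{dist}(p,Q_a)\le s+b\}$$
are disjoint and lie within distance $w$ of $Q_a$. Let $s_a$ be the least $s$ whose shell holds the fewest robots. A point is within distance $w$ of at most $4^d$ cubes, so the chosen shells hold at most $4^dN/q$ robots in total.

Label each robot by the lexicographically first $a$ with $\operatorname{dist}(p,Q_a)\le s_a$, and let the blocks be the classes of equal labels. Suppose that two robots within distance $b$ have different labels, and let $a$ be the earlier label. One robot is within $s_a$ of $Q_a$ and the other is not, so both lie in the chosen shell of $Q_a$. This bounds $|Z|$.

A block has diameter at most $3w$, and the label of a robot is determined by the robots within $3w$ of it. A robot can therefore compute $B$ and $B\cap Z$ from the robots within $6w+b\le6.5w$. In the Euclidean norm, this distance is at most $12w=24qb$. ∎

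### D. Proof of Theorem 1

Standing still is a block plan of margin $\rho/2$, and costs are bounded, so line 2 of Algorithm 1 is well defined. The members of a block select the same block plan, and the result is feasible by Proposition 1.

Let $x$ be any plan of margin $\rho$ with at most $m$ handovers, and let $y$ be given by Proposition 2. The selected plan costs at most
$$\Phi(y)+\varepsilon N/2\le\Phi(x)+A_m4^dN/q+\varepsilon N/2\le\Phi(x)+\varepsilon N .$$
Finally, $q\le3\cdot4^dA_m/\varepsilon$ and $d\le3$ give $24qb\le5000\,bA_m/\varepsilon$. ∎

### E. Proof of Theorem 2

We first describe a family of instances, which also serves for Theorem 3. Call two sites of $\mathbb Z^d$ *adjacent* if their distance is one. A *circuit* is a finite set of sites, each a *relay* or a *switch*, with the following properties.

- The relays form adjacency components. One component is the *ground*, and the others are *wires*.
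- Each switch $s$ lies in $4\mathbb Z^d$ and is adjacent to exactly one ground relay.
- A wire relay adjacent to a switch $s$ is either a *rear port* $s-e_j$ or a *front port* $s+e_j$, with $j\in\{1,2\}$. Every wire contains a rear port.
- Some switches are *leaves*. A leaf $s$ has no front port, and its ground relay is $s+e_1$.

No two ports are adjacent, and each port belongs to one switch.

We place one robot at each site $s$ and give it a *track*. The track of a relay that is not a port is the point $0.9s$. The tracks of the rear and front ports of a switch $s$ are, respectively, the points
$$0.9s-(1-\rho)e_j\qquad\text{and}\qquad0.9s+(1+6\rho)e_j .$$
The track of a switch is the segment $\{0.9s+u(e_1+e_2):0\le u\le U\}$, where $U=1/20$ for a leaf and $U=8\rho$ otherwise. Switches start at $u=0$.

The *pocket* of a robot is the closed $\rho$-neighborhood of its track. Let $\mathcal F$ be the union of the pockets, and let $O=\emptyset$. A leaf pays its terminal distance to the far end of its track, capped at one. All other robots pay nothing. A switch is *advanced* if the nearest point of its track has $u>3\rho$.

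**Lemma 1.** *Let $r=1/10$ and $\rho\le10^{-3}$.*

*(a) Robots on their tracks have clearance and separation margin at least $\rho$. The links between adjacent relays, and between a switch and its ground relay, then have margin at least $\rho$. So do the links from a switch to its rear ports at $u=0$, and to its front ports at $u=8\rho$.*

*(b) At every time of a feasible plan, each wire contains a front port of an advanced switch or a rear port of a switch that is not advanced.*

*(c) In a feasible plan, a leaf that is not advanced at time $T$ pays at least $1/16$.*

*Proof.* The pocket of a site $s$ lies within $0.107$ of $0.9s$. Distinct pockets are thus at least $0.686$ apart. This gives the separation margin, and shows that no robot can leave its pocket in a feasible plan. Robots of nonadjacent sites are at least $0.9\sqrt2-0.214>1$ apart, and are never linked.

(a) Clearance holds by the definition of the pockets. A port is displaced by at most $0.106$, directly away from its switch. Adjacent relays are therefore at most $(0.9^2+0.106^2)^{1/2}<0.91$ apart. A switch other than a leaf stays within $0.9+8\sqrt2\rho<0.92$ of its ground relay. For a leaf, this distance is $((0.9-u)^2+u^2)^{1/2}\le0.9$. A rear link at $u=0$ has length $1-\rho$. A front link at $u=8\rho$ has squared length $(1-2\rho)^2+64\rho^2\le(1-\rho)^2$.

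(b) Let $u$ be the parameter of the track point nearest to a switch, and compare $j$th coordinates. A live rear link requires $1-\rho+u-2\rho\le1$, that is, $u\le3\rho$. A live front link requires $1+6\rho-u-2\rho\le1$, that is, $u\ge4\rho$. A wire can be linked to the rest of the team only through its ports, so one of these links is live.

(c) The distance is at least $\sqrt2\,(1/20-3\rho)-\rho>1/16$. ∎

By (a), standing still has margin $\rho$ in every circuit.

**Step one: the amplifier.** Following [22], we draw the complete binary tree of depth $2k$ in $\mathbb Z^2$ without crossings. The root is at the origin, and each inner node has one straight edge going east and one going north to its children.

Given such a drawing in $[0,w]\times[0,h]$, a new root with copies at $(0,1)$ and $(w+1,0)$ gives a drawing of size $(2w+1,h+1)$. Copies at $(1,0)$ and $(0,h+1)$ give size $(w+1,2h+1)$. Applying the two operations in turn takes a square of side $L$ into a square of side $2L+3$. The tree with $4^k$ leaves thus fits in $[0,L]^2$ with $L=3\cdot2^k-3$.

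Add a *stem* from $(-1,0)$ to the root, and divide $\Omega=[-1,L+1]^2$ into unit cells. Call a side shared by two cells *open* if neither the tree nor the stem covers it. The drawing has no cycle and meets the boundary of $\Omega$ in a single point. Any two cells are therefore joined through open sides.

Now scale the picture by four, and define a circuit as follows.

- The nodes of the tree are the switches, and its leaves are the leaves.
- The remaining sites on each edge form a wire, as do those on the stem.
- The ground contains the center of every cell, and the three sites between the centers of any two cells that share an open side.
- At each switch we choose an open side. At a leaf it is the east side. At an inner node it is the one of the west and south sides that does not carry the incoming wire. The site between the switch and the midpoint of this side is added to the ground.

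The ground is connected. Sites with two odd coordinates are empty, and the ground meets the cell boundaries only in the interiors of open sides. Hence no wire is adjacent to the ground or to another wire, and we have a circuit, the *amplifier*. It has at most $(4L+9)^2\le144\cdot4^k$ sites. For $d=3$, we place it in the plane $z=0$.

The wire of each tree edge has two ports: a front port of the parent and a rear port of the child. By Lemma 1(b), in a feasible plan,
$$\text{a switch other than the root is advanced only if its parent is.}\tag{4}$$

**Step two: two instances that the root cannot distinguish.** Consider a protocol of radius $R$, and let $a=\lceil2R\rceil+5$. Extend the stem west to the site $(-a,0)$, and extend the ground west from $(-2,2)$ to $(-a,2)$. Add relay pockets at both $(-a,1)$ and $(-a,3)$, and one more robot.

In the *open* instance, this robot occupies $(-a,3)$, where it is one more ground relay. In the *closed* instance, it occupies $(-a,1)$ and joins the stem to the ground. The other wires are unaffected, so (4) holds in both instances. The instances have the same common data, with
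$$N\le144\cdot4^k+4R+7\le151\cdot4^k+4R .$$

In the open instance, the only port of the stem is the rear port of the root. By Lemma 1(b), the root is almost surely not advanced at time $T$. The two instances differ only in a robot at distance at least $0.9a>R$ from the root, so the same is true in the closed instance. By (4) and Lemma 1(c), the protocol there pays at least $4^k/16$.

**Step three: a plan of cost zero.** In the closed instance, let the switches of depth $j$ traverse their tracks in phase $j$, for $j=0,\dots,2k$. Each phase but the last takes time at most $12\rho$, and the last takes at most $0.08$. The phases fit in the horizon, since $24\rho k\le8T/9$ and $T\ge1$.

During phase $j$, every switch is attached to the ground, and so is the stem. Every other wire that ends at a switch of depth at most $j$ is attached by its front port. The remaining wires are attached by their rear ports. By Lemma 1(a), one spanning tree has margin $\rho$ throughout the phase. The plan thus has margin $\rho$ and at most $2k\le m$ handovers, and $\mathrm{OPT}_{\rho,m}=0$.

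It follows that $4^k/16\le\varepsilon(151\cdot4^k+4R)$. Since $151\varepsilon\le1/32$, we obtain $R\ge4^k/(128\varepsilon)$. ∎

### F. Proof of Theorem 3

(i) We implement line 2 of Algorithm 1 by enumeration. Let $\mu=\min\{\rho/8,\varepsilon/2\}$ and $\alpha=\mu/(3T)$, and choose $h\in[\mu/6,\mu/3]$ such that $T/h$ is an integer. A *candidate* for robot $i$ is a polygonal path from $p^i(0)$ of speed at most one, with breakpoints at the times $kh$ on the grid $p^i(0)+(\alpha h/\sqrt d)\mathbb Z^d$. Seam robots have only the constant candidate.

The block selects the cheapest tuple of candidates that satisfies Definition 3 with margin $\rho/4$ at the times $kh$. Margins change by at most $2h<\rho/4$ between these times, so the result is a block plan of margin $0$.

Let $y$ be any block plan of margin $\rho/2$. Round each $y^i((1-\alpha)kh)$ to the nearest grid point, with error at most $\alpha h/2$. Consecutive rounded points are at most $(1-\alpha)h+\alpha h=h$ apart, so they define a candidate. This candidate stays within $\alpha h/2+h+\alpha T\le\mu$ of $y^i$. The rounded tuple therefore has margin at least $\rho/2-2\mu\ge\rho/4$, and costs at most $\varepsilon|B|/2$ more than $y$. The selection thus meets the requirement of line 2.

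A robot has at most $(1+2\sqrt d/\alpha)^{dT/h}=\exp(O(T^2/\mu^2))$ candidates. By (2) and Theorem 1, it sees at most $e^{O(T/\rho)}\varepsilon^{-d}$ robots, including its whole block. Since $T/\mu\le8T/(\rho\varepsilon)$, the enumeration has the stated cost, which also covers the computation of the partition.

(ii) Satisfiability is NP-complete for formulas with at most three literals per clause and at most three occurrences per variable [23]. After eliminating the variables that occur with one sign only, each variable occurs at most twice with each sign. Take such a formula with $M\ge2$ clauses.

**Step one: the circuit.** We use one switch for each variable. We also take a binary tree of depth $\lceil\log_2M\rceil$ whose terminal nodes are the clauses, and use one switch, a *gate*, for each of its $M-1$ inner nodes. There is one wire for each clause and one for each gate.

- The wire of a clause contains a front port of each variable that it contains positively, a rear port of each variable that it contains negatively, and a rear port of its parent gate.
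- The wire of a gate contains a front port of that gate and a rear port of its parent. For the top gate, the wire is joined to the stem of an amplifier instead.

Each switch needs at most two ports of either kind, so distinct ports can be assigned.

To lay out the wires, place the $i$th new switch at $(X,0,0)$, with $X=-20i$ and $i\ge1$. From each used port, run a *lead* in the plane $z=0$. The leads in the directions $\pm e_1$ go straight to $(X\pm4,0,0)$. Those in the directions $\pm e_2$ go to $(X,\pm4,0)$ and then to $(X\pm8,\pm4,0)$. The stem is a lead that ends at $(-4,0,0)$. The ends of all leads have distinct first coordinates.

Number the wires from one. Extend each lead of the $j$th wire straight down to the plane $z=-4j$, and then in the direction $e_2$ to the line $y=8$ of that plane. Join the leads along this line. Distinct wires then follow edges of the lattice $4\mathbb Z^3$ and share no vertex of it other than switches, so they are not adjacent. The new wire sites have first coordinate at most $-4$, and touch the amplifier only at its stem.

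Extend the ground from $(-2,2,0)$ through $(-2,2,2)$ to $(-2,0,2)$, and then west above all new switches. Give each new switch the ground relay $(X,0,1)$. Wires have $z\le0$, so none is adjacent to these sites.

The new sites number $D=O(M^2)$. Choose the amplifier with the least $k$ such that $4^k\ge D$. The result is a circuit with $M\le N\le145\cdot4^k=O(M^2)$. Set
$$H=1+\lceil\log_2M\rceil+2k,\qquad\rho=\frac1{1000H}=\Theta(1/\log N).$$

**Step two: satisfiable formulas.** First let the true variables traverse their tracks, while each clause wire is attached by the rear port of its gate. After this phase, each clause wire has a link of margin $\rho$ to a variable that satisfies the clause.

Next move the gates, level by level from the bottom. When a gate moves, both wires at its rear ports are already attached elsewhere, and its own wire is still attached to the next switch. Finally, move the switches of the amplifier as in the proof of Theorem 2. The total time is at most $12\rho H+0.08<1$. By Lemma 1(a), $\mathrm{OPT}_{\rho,\infty}=0$.

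**Step three: unsatisfiable formulas.** Suppose that a feasible plan has an advanced leaf at time $T$. By (4), the root of the amplifier is advanced. Applying Lemma 1(b) to the gate wires from the top down shows that every gate is advanced. Applying it to the clause wires shows that setting exactly the advanced variables to true satisfies the formula. Hence, for an unsatisfiable formula, no feasible plan has an advanced leaf at time $T$.

A feasible plan with no advanced leaf costs at least $4^k/16\ge N/2320$. A feasible plan of cost at most $\mathrm{OPT}_{\rho,\infty}+N/5000$ therefore has an advanced leaf exactly when the formula is satisfiable. This proves NP-hardness.

Finally, $1/\rho=O(\log M)$ and $N=O(M^2)$, so time $2^{2^{o(1/\rho)}}N^{O(1)}$ is time $2^{M^{o(1)}}$. Polynomial reductions preserve bounds of this form. ∎
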